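# The Attracting Fixed Points of Off-Policy TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference (TD) learning with linear features can diverge off-policy. Kolter proposed to repair it by reweighting the data until the sampling distribution enters a certain convex set. That set holds only some of the distributions under which TD converges. We ask what the whole set looks like, and which value functions TD can be made to converge to. The fixed points obtainable by reweighting always form a finite union of polyhedra, but we show that the *attracting* ones obey no such restriction. Any region of the positive orthant defined by strict polynomial inequalities is exactly the set of limits of TD, read on a few coordinates, for some data set. The convergent distributions then form a copy of that region times a Euclidean space. Deciding whether any reweighting makes TD converge is complete for the existential theory of the reals. This holds even with one feature per sampled state, where it becomes the classical problem of stabilizing a matrix by a positive diagonal factor. The largest discount factor that reweighting can stabilize is also NP-hard to approximate within any constant factor.

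## 1 Introduction

The behavior of linear TD learning depends on the distribution from which states are drawn. Under the stationary distribution of the chain, the algorithm converges and its limit satisfies an error bound [19]. Under other distributions it may diverge [1]. Kolter [11] treated the distribution as a design variable. He identified a convex set of distributions, described by a linear matrix inequality (LMI), on which the projected Bellman operator is a contraction. His TD-DO method projects the empirical distribution onto this set, and Roderick et al. [15] extended the approach to Q-learning.

The LMI is only a sufficient condition. For a *given* distribution, exact conditions are known in terms of eigenvalues [10, 13]. It seems not to have been asked what set of distributions those conditions describe, or whether one could search that set in place of the convex one. The closest results we know come from control theory. Blondel and Tsitsiklis [5] showed that it is NP-hard to decide whether an interval family of matrices contains a stable one. Feng and Lavaei [7] showed that stabilizing decentralized controllers can form exponentially many components. Those constructions keep part of the system fixed. In TD every sample has a free weight, and widely separated weights can stabilize a great deal: Fisher and Fuller [8] proved that a matrix with positive leading principal minors can always be stabilized by rescaling its rows.

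In this paper we determine how complicated the convergent set can be. Theorem 1 shows that it is universal in the sense of Mnëv [12], as is the set of value functions that TD can reach. Theorem 2 gives the exact complexity of deciding whether the set is empty, and also that of the Fisher–Fuller problem. These results go beyond NP-hardness and component counts, and to our knowledge they are new even as statements about matrices. Theorem 3 rules out efficient approximation unless P = NP. Theorem 4 shows that, for projected value iteration, complicated topology persists in ergodic chains where every state may be sampled.

## 2 Preliminaries and Background

Let $(S,P,R,\gamma)$ be a finite Markov chain with rewards $R$ and discount factor $\gamma\in(0,1)$. Let $\phi:S\to\mathbb R^k$ be a feature map, with feature matrix $\Phi$. Write
$$\psi(s)=\sum_{s'}P(s,s')\phi(s'),\qquad u(s)=\phi(s)-\gamma\psi(s).$$
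For a sampling distribution $D=\operatorname{diag}(d)$, put
$$A_D=\sum_s d_s\,\phi(s)u(s)^T,\qquad b_D=\sum_s d_s\,\phi(s)R(s),\qquad \Sigma_D=\sum_s d_s\,\phi(s)\phi(s)^T. \tag{1}$$
A *TD fixed point* is a solution of $A_Dw=b_D$. We call it $w_D$ when it is unique.

A *data set* is a chain with features and a subset of *sampled* states. A *reweighting* is a distribution that is positive exactly on the sampled states, as in [11, Section 4.1].

Any list of triples $(\phi(s),u(s),R(s))$ comes from a data set, for any $\gamma$. Let each $s$ move deterministically to its own unsampled absorbing state, with feature vector $(\phi(s)-u(s))/\gamma$. We will often specify data sets by these triples.

### 2.1 Convergence and the convex set

We say that *TD converges* under $D$ if every eigenvalue of $A_D$ has positive real part. Equivalently, for all small $\eta>0$ the expected update $w\leftarrow w+\eta(b_D-A_Dw)$ converges to the same point from every start. We write $\mathcal T$ for the set of reweightings under which TD converges.

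When $\Sigma_D$ is invertible, the projected Bellman operator acts on $w$ with linear part
$$T_D=I-\Sigma_D^{-1}A_D .$$
We say that *projected value iteration converges* if the spectral radius $\rho(T_D)$ is less than one. Both conditions are open and invariant under scaling $d$. In particular, allowing zero weights on sampled states does not affect whether a convergent distribution exists.

Kolter's set $\mathcal K$ consists of the $D$ with $\Sigma_D\succ0$ and
$$\begin{bmatrix}\Phi^TD\Phi&\Phi^TDP\Phi\\ \Phi^TP^TD\Phi&\Phi^TD\Phi\end{bmatrix}\succeq0. \tag{2}$$
For $D\in\mathcal K$ we have $\rho(T_D)\le\gamma$ and $w^TA_Dw\ge(1-\gamma)w^T\Sigma_Dw$, so both algorithms converge.

We will study TD through the polynomial
$$p_D(z)=\det(I+zA_D)=1+a_1z+\dots+a_kz^k .$$
A real polynomial is *Hurwitz* if all its roots have negative real part. Thus TD converges exactly when $p_D$ is Hurwitz of degree $k$. We use two classical facts about Hurwitz polynomials of degree $k$ with constant term one [9, Chapter XV]. Their coefficients are positive. They also form a set homeomorphic to $\mathbb R^k$, with coordinates given by the $k$ positive partial quotients of Routh's continued fraction.

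### 2.2 The set of all fixed points

If we ignore convergence, the fixed points are easy to describe. The following observation parallels known results on weighted least squares [4]. Let $\delta_s(w)=R(s)-u(s)^Tw$ be the TD error.

**Proposition 1.** *A vector $w$ is a TD fixed point for some reweighting if and only if there is no $v$ for which the numbers $\delta_s(w)\,\phi(s)^Tv$, over sampled $s$, are nonnegative and not all zero. The set of such $w$ is a finite union of relatively open polyhedra.*

*Proof.* The fixed point equation is $\sum_sd_s\delta_s(w)\phi(s)=0$. The first claim is Stiemke's theorem of the alternative for a solution $d>0$. The condition depends only on the signs of the affine functions $\delta_s$, which gives the second. $\square$

## 3 An example outside the convex set

**Example 1.** *Take $k=2$ and five sampled states, with $(\phi,u)$ equal to*
$$(e_1,e_1),\quad(e_1,-e_2),\quad(e_1,e_2),\quad(e_2,e_1),\quad(e_2,-e_1).$$
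*No reweighting lies in $\mathcal K$. Yet $\mathcal T$ fills half of the simplex, and it has two components.*

*Proof.* Here
$$A_D=\begin{bmatrix}d_1&d_3-d_2\\ d_4-d_5&0\end{bmatrix},\qquad p_D(z)=1+d_1z+(d_2-d_3)(d_4-d_5)z^2 .$$
The zero diagonal entry excludes $D\in\mathcal K$. TD converges exactly when $(d_2-d_3)(d_4-d_5)>0$. $\square$

In this example one coefficient of $p_D$ imposes a nonlinear inequality on the weights, and the other imposes nothing. The next section arranges the same thing for any system of inequalities.

## 4 A universality theorem for convergent distributions

**Theorem 1.** *Let $\gamma\in(0,1)$, let $g_1,\dots,g_J$ be nonzero real polynomials, and let*
$$X=\{\xi\in\mathbb R^m_{>0}:\ g_1(\xi)>0,\dots,g_J(\xi)>0\}.$$
*There are a data set, features $o_1,\dots,o_m$, an integer $\nu$, and a homeomorphism $\mathcal T\to X\times\mathbb R^\nu$ whose first component is*
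$$D\mapsto\big(w_D(o_1),\dots,w_D(o_m)\big).$$
*Each $w_D(o_i)$ is the ratio of two sampling weights. For integer polynomials of bounded degree, the triples $(\phi,u,R)$ are integral and can be computed in polynomial time.*

So the limits of TD can trace out an annulus, a knotted solid torus, or $2^m$ separate pieces, and $\mathcal T$ has the same homotopy type. The inequalities $\xi_1>2$ and $\xi_{i+1}>\xi_i^2$ give a data set of size polynomial in $m$ that can be stabilized, but only with a weight ratio above $2^{2^{m-1}}$.

The difficulty is that each weight enters $A_D$ through a single rank-one term. We therefore cannot put the inequalities in separate diagonal blocks, since they share variables. We put them in separate coefficients of $p_D$, and arrange for all unwanted interactions to fall in coefficients that other weights can set freely.

### 4.1 Simplifying the inequalities

Write $\xi_i=x_i/x_i'$ with positive *variables* $x_i,x_i'$. Let $r_0\ge2$ bound the degrees of the $g_c$. Then $(x_1'\cdots x_m')^{r_0}g_c$ is a homogeneous polynomial of degree $r=mr_0$. In each of its monomials, replace each of the $r$ factors by a new positive unknown $y$, called a *copy* of that factor. Call the resulting polynomials $F_1,\dots,F_J$.

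Suppose that $y$ is a copy of the variable $x$, in a monomial whose coefficient has sign $\sigma$. We then add the *tie* $F_c=\sigma(x-y)$, with a new index $c>J$. Let $L$ be the total number of the $F_c$. Let $Y$ be the set of positive values of the variables and copies with $x_1'=1$ and $F_1,\dots,F_L>0$.

**Lemma 1.** *$Y$ is homeomorphic to the product of $X$ and a Euclidean space, by a map whose first component is $(x_i/x_i')_{i\le m}$.*

*Proof.* Write each copy as $y=xe^{-\sigma\tau_y}$. The ties say that the vector $\tau$ is positive. The function $f=\min_{c\le J}F_c$ is nonincreasing in each $\tau_y$. At $\tau=0$ it is positive exactly when $\xi\in X$. So every point of $Y$ has $\xi\in X$.

Fix variables with $\xi\in X$, and move $\tau$ outward along a ray of the positive orthant for as long as $f>0$. Then $\|\tau\|/f$ increases strictly from $0$ to $\infty$. Hence replacing $\tau$ by $\tau/f$ is a continuous bijection from $Y$ to the product of $\{(x,x'):\xi\in X,\ x_1'=1\}$ and an open orthant. Both are open subsets of a Euclidean space, so the map is a homeomorphism by invariance of domain. $\square$

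### 4.2 Data sets as graphs

For a nilpotent matrix $N$ and vectors $v,v'$, the matrix determinant lemma gives
$$\det\big(I+z(vv'^T-N)\big)=1+\sum_{\ell\ge1}\big(v'^TN^{\ell-1}v\big)z^\ell. \tag{3}$$
This lets us read the coefficients of $p_D$ from paths in a graph, a standard device in the study of matrix patterns [3, 6].

Take vertices $0,\dots,k$, with formal basis vectors $e(0),\dots,e(k)$. We describe a sampled state by a *tail* $\alpha$ and a *head* $\beta$, which are combinations of the $e(v)$. Every vertex in the tail must be smaller than every vertex in the head. A state of weight $d$ contributes $d\,\alpha(v)\beta(v')$ to the weight of the arc $v\to v'$.

Index the features by $0,\dots,k-1$. Set $u=-\alpha$ and $\phi=\beta$, where $e(k)$ is read as $-e(0)$. Then $A_D$ has the form in (3). The vector $v$ is $e(0)$, the vector $v'$ lists the weights of arcs into $k$, and $N$ lists the other arcs. Therefore
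$$a_\ell=\text{total weight of the paths from }0\text{ to }k\text{ with }\ell\text{ arcs}, \tag{4}$$
where the weight of a path is the product of its arc weights.

### 4.3 The construction

Let $\mu$ be the number of monomials in $F_1,\dots,F_J$, and set
$$\Delta=2m+(r-1)\mu+2,\qquad h=(L^2+L+1)\Delta,\qquad k=h+(L^2+1)\Delta .$$
Each index $c\le L$ gets an *entrance* and an *exit*,
$$\mathrm{in}_c=c\Delta<h,\qquad \mathrm{out}_c=k-cL\Delta\ge h+\Delta,$$
and a *reserved length*
$$\ell_c=(c+cL)\Delta+\deg F_c\le h .$$

The vertices $h+1,\dots,h+\Delta-1$ form the *middle*. Its first $2m$ vertices are $o_i=h+2i-1$ and $o_i+1$, for $i\le m$. Each monomial then gets its own block of $r-1$ consecutive vertices. The last middle vertex is left over.

There is one sampled state for each variable and each copy, and we use the same letter for the state and its weight. The full list is built as follows.

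1. **Copies.** Let $\kappa y_1\cdots y_r$ be a monomial of $F_c$, $c\le J$, with block $v_1,\dots,v_{r-1}$. Put $v_0=\mathrm{in}_c$ and $v_r=\mathrm{out}_c$. The state $y_t$ has tail $e(v_{t-1})$ and head $e(v_t)$, except that $y_r$ has head $\kappa e(v_r)$.
2. **Variables.** The state $x_i'$ has tail $e(o_i)$ and head $e(o_i+1)$. The state $x_i$ has tail $0$ and head $e(o_i+1)$.
3. **Ties.** For each tie $F_c=\sigma(x-y)$, add $e(\mathrm{in}_c)$ to the tails of $x$ and $y$. Add $\sigma e(\mathrm{out}_c)$ to the head of $x$, and $-\sigma e(\mathrm{out}_c)$ to the head of $y$.
4. **Spine.** For each $v<k$ with $v\ne h$, if the arc $v\to v+1$ is not yet present, add a state with tail $e(v)$ and head $e(v+1)$.
5. **Pairs.** For each unreserved length $\ell\in\{1,\dots,k\}$, add two states. If $\ell\le h$, they have tails $\pm e(\ell-1)$ and head $e(k)$. If $\ell>h$, they have tails $\pm e(h)$ and head $e(k+h+1-\ell)$.

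The states $x_i$ have reward $-1$, and all others have reward $0$.

The pair for length $\ell$ creates one arc, whose weight $\omega_\ell$ is the difference of two sampling weights. Every arc $v\to v+1$ with $v\ne h$ comes from exactly one state and has positive weight. These are the only arcs with both ends in the middle.

**Lemma 2.** *The coefficients of $p_D$ have the following form.*

*(a) $a_{\ell_c}=t_cF_c$, where $t_c$ is the product of the spine weights from $0$ to $\mathrm{in}_c$ and from $\mathrm{out}_c$ to $k$.*

*(b) For unreserved $\ell\le h$, $a_\ell$ is a positive multiple of $\omega_\ell$ plus a term that involves no pair.*

*(c) For $\ell>h$, $a_\ell$ is a positive multiple of $\omega_\ell$ plus a linear combination of the $\omega_{\ell'}$ with $\ell'>\ell$.*

*The multipliers in (b) and (c) involve no pair.*

*Proof.* A path from $0$ follows the spine until it leaves in one of three ways.

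First, it may take a pair arc from a vertex $\ell-1<h$ to $k$. This contributes a positive multiple of $\omega_\ell$ to $a_\ell$ alone.

Second, it may reach $h$ and take the pair arc for some $\ell>h$. Its length is then greater than $h$ and at most $\ell$. The length equals $\ell$ only if all later arcs have the form $v\to v+1$, and those arcs have positive weight.

Third, it may leave at an entrance $\mathrm{in}_c$ through a variable or a copy. After some number $j\in\{1,\dots,\Delta\}$ of arcs it first passes the middle, arriving at an exit $\mathrm{out}_{c'}$. (The first vertex after the middle is $\mathrm{out}_L$.) From there it must follow the spine. It uses no pair, and its length is
$$(c+c'L)\Delta+j\le h .$$
This proves (b) and (c).

The last length determines $c$, $c'$ and $j$. So the paths of length $\ell_c$ are those of the third kind that go from $\mathrm{in}_c$ to $\mathrm{out}_c$ with $j=\deg F_c$. For a tie, this is the single arc of weight $\sigma(x-y)$. For $c\le J$, the first arc leads to the start of a block belonging to $F_c$. The next $r-2$ arcs lead to the end of that block, and the last arc comes from its final copy. The product of these weights is the corresponding monomial. Summing over monomials gives (a). $\square$

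*Proof.* (of Theorem 1) Normalize the weights by $x_1'=1$, which changes neither convergence nor $w_D$. If $D\in\mathcal T$, every $a_\ell$ is positive. By Lemma 2(a), the variables and copies then form a point of $Y$.

Map $D\in\mathcal T$ to the following data:

- its point of $Y$;
- the polynomial $p_D$;
- the weights of the spine states, except the $L$ whose arcs end at entrances;
- the smaller weight in each pair.

Any point of $Y$, any Hurwitz polynomial of degree $k$ with constant term one, and any positive values of the remaining data come from exactly one $D$. Indeed, $t_c$ contains the weight of the arc ending at $\mathrm{in}_c$, and of no arc ending at a later entrance. So the equations $a_{\ell_c}=t_cF_c$ determine the omitted spine weights in turn, and these are positive. Lemma 2(b) then determines the $\omega_\ell$ with $\ell\le h$. Lemma 2(c) determines the rest, in decreasing order of $\ell$. Finally, a pair of weights is determined by its difference and its minimum.

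All these steps are continuous. Hence $\mathcal T$ is homeomorphic to the product of $Y$ and a Euclidean space, and Lemma 1 gives the homeomorphism with $X\times\mathbb R^\nu$.

It remains to identify the fixed point, which satisfies
$$\sum_sd_s\,\phi(s)\big(R(s)+\alpha_s^Tw\big)=0. \tag{5}$$
For $1\le v\le h$, only a spine state has $v$ in its head, so coordinate $v$ of (5) gives $w(v-1)=0$. Coordinate $h+1$ gives $\omega_kw(h)=0$, and $\omega_k\ne0$ because $a_k\ne0$. Thus $w$ vanishes on $0,\dots,h$. Coordinate $o_i+1$ now reads $-x_i+x_i'w(o_i)=0$, so $w_D(o_i)=x_i/x_i'$.

The claims about integrality and running time are immediate from the construction. $\square$

The last computation used only that $A_D$ is invertible. In these data sets, every point of the positive orthant is therefore read from some fixed point, and stability alone selects $X$.

## 5 The complexity of exact distribution optimization

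The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It lies between NP and PSPACE [16].

**Theorem 2.** *Fix a rational $\gamma\in(0,1)$. The following problems, with rational input, are $\exists\mathbb R$-complete.*

*(a) Given a data set, is there a reweighting under which TD converges? This remains complete when the sampled states have features $e_1,\dots,e_k$, one each. It is then the following problem: given a square matrix $M$, is there a positive diagonal $D$ such that all eigenvalues of $DM$ have positive real part?*

*(b) Given a data set, is there a reweighting under which projected value iteration converges?*

*(c) Given a chain, features and a vector $w$, is there any distribution on $S$ under which TD converges to $w$?*

The matrix problem in (a) is the one for which Fisher and Fuller [8] and Ballantine [2] gave sufficient conditions. Part (c) has two easier neighbors. Whether $w$ is a fixed point for some distribution is a linear program. Whether it is a fixed point for some distribution satisfying (2) is a semidefinite program.

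Infeasibility of a semidefinite program is in $\exists\mathbb R$, by Ramana's duality theory [14]. So unless $\exists\mathbb R$ is closed under complement, no efficiently constructed LMI can replace (2) and be feasible exactly when a convergent reweighting exists.

### 5.1 One feature per state

The data sets of Theorem 1 have more states than features. We first show how to make the two numbers equal.

A *network* is an acyclic directed graph with a source, a sink, some inner vertices, and a coefficient on each arc. No arc joins the source directly to the sink. Given positive weights $d$ on the inner vertices, the *weight* of a path is the product of its arc coefficients and vertex weights. Its *size* is its number of inner vertices. The polynomial of the network is
$$1+\sum_{\pi}\operatorname{weight}(\pi)\,z^{\operatorname{size}(\pi)},$$
summed over paths from source to sink. By (3), this is $\det(I+zDM)$ for $M=vv'^T-N$. Here $v$, $v'$ and $N$ list the coefficients of arcs from the source, arcs to the sink, and inner arcs.

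**Lemma 3.** *Suppose a network has $n$ inner vertices and no path of size greater than $k$, where $k\ge2$. In time polynomial in $n$ and $k$, we can add vertices and arcs with integer coefficients so that the following hold.*

*(i) The coefficients of $z,\dots,z^k$ are unchanged.*

*(ii) Whenever the old weights make the old polynomial Hurwitz of degree $k$, some positive weights on the new vertices make the new polynomial Hurwitz, of degree equal to the number of inner vertices.*

*Proof.* Number the old inner vertices $1,\dots,n$ in topological order, and call the sink $n+1$. Join each $i\le n$ to $i+1$ by a *connector*, a path through $k$ new vertices. Add a *gate* vertex with an arc to vertex $1$. The path $Q$ from the gate to the sink through all connectors has size $q=1+n(k+1)$.

Let $K=2n+k+1$. Add a path from the source through new vertices $f_1,\dots,f_{K+q}$, with an arc from $f_j$ to the sink for each $k<j\le K$. All new arcs so far have coefficient one. For $1\le i\le q$, join $f_{K+i}$ to the sink with coefficient $\binom{2q}{i}$ and to the gate with coefficient $\binom{2q}{q+i}$.

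There are now $K+2q$ inner vertices. Every new path from source to sink has size greater than $k$, which proves (i).

For (ii), let $p$ be the old polynomial. Appending a small enough positive leading coefficient keeps a Hurwitz polynomial Hurwitz, since the old roots move little while the sum of all roots tends to $-\infty$. This is the separation of scales used in [8]. We can therefore choose the weights $f_1,\dots,f_K$ in turn so that
$$p_1(z)=p(z)+\sum_{k<j\le K}f_1\cdots f_j\,z^j$$
is Hurwitz. Let $a=f_1\cdots f_K$.

Give each $f_{K+i}$ weight $\epsilon$. Give the vertices of each connector weights with product $\epsilon^{k-1}$. Choose the weight of the gate so that $Q$ has weight $\epsilon^q$. Then the new polynomial is
$$p_\epsilon(z)=p_1(z)+az^K\big((1+\epsilon z)^{2q}-1\big)+E(z), \tag{6}$$
where $E$ collects two kinds of paths. Write $\ell$ for the size of a path.

- The path avoids the gate and uses $j\ge1$ connectors. Its weight is $O(\epsilon^{j(k-1)})$. Since $\ell\le n+jk$ and $j\le n$, the exponent is at least $\max\{1,\ell-2n\}$.
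- The path enters the gate from $f_{K+i}$ and omits $j\ge1$ connectors. Its weight is $O(\epsilon^{i+q-j(k-1)})$. Since $K<\ell\le K+i+q-jk$, the exponent is at least $\ell-K+1$.

In both cases the contribution to $z^\ell$ is $O(\epsilon^{1+\max\{0,\ell-K\}})$. As $\epsilon\to0$, it follows from (6) that
$$p_\epsilon(z)\to p_1(z),\qquad \epsilon^Kp_\epsilon(\zeta/\epsilon)\to a\,\zeta^K(1+\zeta)^{2q}.$$
So $K$ roots of $p_\epsilon$ approach those of $p_1$, and $2q$ further roots equal $(-1+o(1))/\epsilon$. These are all the roots, and for small $\epsilon$ they have negative real part. $\square$

*Proof.* (of Theorem 2) By Lyapunov's theorem, TD converges exactly when $A_D^TZ+ZA_D=I$ has a solution of the form $Z=WW^T$. For projected value iteration the equation is $Z-T_D^TZT_D=I$. Treating $d$, $W$ and, where needed, $\Sigma_D^{-1}$ as unknowns puts all three problems in $\exists\mathbb R$.

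For hardness we use the theorem of Mnëv and Shor [12, 18]: it is $\exists\mathbb R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple. The conditions are strict quadratic inequalities, and a translation makes all coordinates positive. So it is $\exists\mathbb R$-hard to decide whether the set $X$ of Theorem 1 is nonempty, even for integer quadratics.

(a) Turn the data set of Theorem 1 into a network whose inner vertices are the sampled states. Use the coefficients
$$\alpha_s(0)\ \text{ from the source to }s,\qquad \sum_{0<v<k}\beta_s(v)\alpha_{s'}(v)\ \text{ from }s\text{ to }s',\qquad \beta_s(k)\ \text{ from }s\text{ to the sink},$$
omitting arcs with coefficient zero. The smallest vertex in the head strictly increases along inner arcs. Hence the network is acyclic and its paths have size at most $k$. By (4), its polynomial is $p_D$.

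Apply Lemma 3, and let $M$ be the matrix of the enlarged network. If $X$ is nonempty, Theorem 1 and part (ii) give a stabilizing diagonal. Conversely, a stabilizing diagonal makes all coefficients positive. Then part (i) and Lemma 2(a) give $F_c>0$ for all $c$, so $X$ is nonempty.

Finally, take $\phi(i)=e_i$ and let $u(i)^T$ be row $i$ of $M$. This data set has $A_D=DM$.

(b) To this last data set add, for each $i$, a second state with $\phi=e_i$ and $u=0$. Now $T_D=I-\Theta M$, where $\Theta$ ranges over diagonal matrices with entries in $(0,1)$. If $\rho(T_D)<1$, then $\Theta$ stabilizes $M$. Conversely, a small multiple of any stabilizing diagonal is a $\Theta$ with $\rho(T_D)<1$.

(c) Start again from the data set in (a), with zero rewards. Add a feature $e_*$ that equals one on the unsampled states and zero on the sampled ones. Give the unsampled states reward one. Also add an absorbing state $*$ with feature vector $e_*$ and reward zero.

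The last coordinate of $b_D$ is the total weight on the originally unsampled states. So $w=0$ is a fixed point exactly when that weight vanishes. In that case $A_D$ is block triangular, with diagonal blocks $DM$ and $(1-\gamma)d_*$. Hence TD can converge to $0$ exactly when $M$ can be stabilized. $\square$

### 5.2 Approximation

The proof above uses very unequal weights and delicate margins. A simpler reduction, in the spirit of [5], shows that NP-hardness needs neither.

**Theorem 3.** *Fix a rational $\gamma_0\in(0,1)$. Given the transitions, features and sampled states of a data set, it is NP-hard to distinguish the following cases.*

*(i) Under the uniform distribution on some subset of the sampled states, both algorithms converge for every $\gamma<1$.*

*(ii) For every $\gamma\ge\gamma_0$, neither algorithm converges under any distribution on the sampled states.*

We use data in which each feature vector is a multiple $c_se_j$ of a basis vector. Then $\Sigma_D$ is diagonal. Row $j$ of $T_D$ is the average of $\gamma\psi(s)^T/c_s$ over the states using feature $j$, with weights proportional to $d_sc_s^2$.

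*Proof.* Take a CNF formula. Use features $e_0$ and $e_\circ$, a feature $e_i$ for each variable, and a feature $e_C$ for each clause. With $\kappa=2/\gamma_0$, the sampled states are as follows.

| States | $\phi$ | $\psi/\kappa$ |
|---|---|---|
| one state | $e_0$ | $\sum_Ce_C$ |
| one state | $e_\circ$ | $e_0$ |
| two for each variable $i$ | $e_i$ | $e_0$ and $0$ |
| one for each literal $i$ in $C$ | $e_C$ | $e_\circ-e_i$ |
| one for each literal $\neg i$ in $C$ | $e_C$ | $e_i$ |

We may assume $\Sigma_D\succ0$, since otherwise neither algorithm converges. Let $x_i\in[0,1]$ be the relative weight of the first state for variable $i$. Let $y_{C,l}$ be the relative weight of literal $l$ in clause $C$. Define the *falsity* $f_l(x)$ to be $1-x_i$ for $l=i$ and $x_i$ for $l=\neg i$, and put
$$G(x,y)=\sum_C\sum_{l\in C}y_{C,l}\,f_l(x).$$

We have $T_D=\gamma\kappa B$, where the rows of $B=B(x,y)$ are the weighted averages of the last column of the table. Every cycle of $B$ has length three and passes through coordinate $0$. So for all $\epsilon$ and $\tau$,
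$$\det\big(\lambda I-\epsilon B-\tau e_0e_0^T\big)=\lambda^{k-3}\big(\lambda^3-\tau\lambda^2-\epsilon^3G\big). \tag{7}$$

If the formula is satisfiable, we can select one state per feature so that $G=0$. Under the uniform distribution on these states, $T_D$ is nilpotent and $A_D=(I-T_D)/k$. Both algorithms converge.

If the formula is unsatisfiable, round $x$ to a nearest vertex of the cube. Some clause is false there, and all its literals have falsity at least $1/2$ at $x$. Thus $G\ge1/2$ and $(\gamma\kappa)^3G\ge4$. By (7), $T_D$ has a real eigenvalue above one, and $\det A_D=\det\Sigma_D\det(I-T_D)<0$. Neither algorithm converges. $\square$

## 6 Chains in which every state is sampled

In an ergodic chain with linearly independent features, the stationary distribution lies in $\mathcal K$. One might hope that every convergent distribution can then be moved into $\mathcal K$ without losing convergence. For projected value iteration this fails, and the components cut off from $\mathcal K$ can be arbitrarily complicated.

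**Theorem 4.** *Let $\gamma\in(0,1)$ and let $\Gamma$ be a nonempty finite simplicial complex. There are features and a chain, with all transition probabilities positive, for which the following holds. The set of positive distributions under which projected value iteration converges has a union $\mathcal U$ of connected components that is disjoint from $\mathcal K$. Moreover, there are continuous maps $|\Gamma|\to\mathcal U\to|\Gamma|$ whose composition is homotopic to the identity.*

In particular, the homology of $\Gamma$ is a direct summand of that of $\mathcal U$. We encode $\Gamma$ by a formula, as in [17], and use a second eigenvalue to separate the construction from $\mathcal K$.

*Proof.* Take one variable for each vertex of $\Gamma$. Use the clause $\bigvee_i i$, and the clause $\bigvee_{i\in I}\neg i$ for each nonempty set $I$ that is not a face. Let $Z$ be the set of $x$ in the unit cube at which every clause has a literal of falsity zero. Thus $x\in Z$ when $\max_ix_i=1$ and the support of $x$ is a face. Radial projection identifies $Z$ with $|\Gamma|$.

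Take the states from the proof of Theorem 3. Change their expected next features so that their block of $T_D$ is
$$\epsilon B(x,y)+(1-\epsilon^3/4)\,e_0e_0^T .$$
Add two features $e_+$ and $e_*$, with one state each, whose values of $\gamma\psi$ are
$$\sum_{j\text{ old}}e_j-(1-\eta)(2e_+-e_*)\qquad\text{and}\qquad-(1-\eta)(2e_+-e_*).$$
The small parameters $\epsilon$ and $\eta$ are chosen below.

To close the chain, put $\bar n_j=e_*$ for old $j$, $\bar n_+=-2e_*$ and $\bar n_*=0$. For every feature $j$, add two states with $\phi=\pm c_je_j$ and $\gamma\psi=\pm c_j\bar n_j$. Take $c_j=c$ for $j\ne*$, and $c_*=3c/\gamma$. For large $c$, every prescribed $\psi$ is interior to the convex hull of the feature vectors. It is therefore a strictly positive convex combination of all of them, and this defines $P$.

Let $\theta_j$ be the share of $(\Sigma_D)_{jj}$ contributed by the two closing states. Row $j$ of $T_D$ is then $(1-\theta_j)$ times its previous value plus $\theta_j\bar n_j^T$.

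At $\epsilon=\eta=0$ and $\theta=0$, the matrix $T_D$ does not depend on $(x,y)$ and has the simple eigenvalue $-1$. The right eigenvector is $v=e_++e_*$. The left eigenvector $v'$, normalized by $v'^Tv=1$, has entries $2$ at $+$, $-1$ at $*$ and at $0$, and $-2$ elsewhere. The derivative of this eigenvalue with respect to $\theta_j$ is
$$v'_j\,(\bar n_j^Tv+v_j)\le-1\qquad\text{for every }j.$$
By continuity, there is $\epsilon_0\in(0,1-\gamma)$ such that the eigenvalue stays real and simple, with these derivatives at most $-1/2$, whenever $\epsilon,\eta,\|\theta\|_1\le\epsilon_0$. At $\theta=0$ it equals $-1+\eta$. So in this range $T_D$ has an eigenvalue
$$\lambda\le-1+\eta-\|\theta\|_1/2. \tag{8}$$

Fix $\epsilon=\epsilon_0$. At $\theta=0$ the matrix is block triangular, and (7) shows that $G\ge1/3$ forces $\rho(T_D)>1$. By compactness, the same holds for all $\eta\le\epsilon_0$ and $\|\theta\|_1\le\theta_0$, for some $\theta_0\in(0,\epsilon_0]$. Set $\eta=\theta_0/4$.

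Let $\mathcal U$ be the set of convergent positive distributions with $\|\theta\|_1<\theta_0$. By (8), no convergent distribution has $\|\theta\|_1=\theta_0$, so $\mathcal U$ is a union of components. Also by (8), $\rho(T_D)\ge1-\eta>\gamma$ on $\mathcal U$, so $\mathcal U$ is disjoint from $\mathcal K$.

On $\mathcal U$ we have $G<1/3$, so every clause has a literal of falsity below $1/3$. Apply to each $x_i$ the function that is $0$ on $[0,1/3]$, $1$ on $[2/3,1]$, and linear in between. This gives a continuous map $\mathcal U\to Z$.

For the other map, fix a large $t$. Send $\bar x\in Z$ to the distribution with
$$x_i=(1-2/t)\bar x_i+1/t,\qquad y_{C,l}\propto e^{-tf_l(\bar x)},\qquad\theta_j=1/t,$$
taking $\Sigma_D$ proportional to $I$ and equal weights within each closing pair. As $t\to\infty$, both $G$ and $\theta$ tend to zero uniformly in $\bar x$. At $G=0$ and $\theta=0$, the only nonzero eigenvalues are $1-\epsilon^3/4$ and $-1+\eta$. By compactness, the image therefore lies in $\mathcal U$ for large $t$.

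The composition $Z\to Z$ preserves every coordinate equal to $0$ or $1$. Hence the straight-line homotopy from it to the identity stays in $Z$. $\square$

## 7 Conclusion

The fixed points available to off-policy TD form a polyhedral set, and Kolter's LMI selects a convex family of distributions that reach some of them. We have shown that the full family of convergent distributions has no comparable structure. It can realize any system of strict polynomial inequalities, and deciding whether it is nonempty is as hard as solving such systems. Unless P = NP, any efficient method of distribution optimization must therefore fail on some data sets that can be stabilized, as TD-DO does.

These are worst-case results, and they do not say how much the LMI loses on typical data. Theorem 4 also concerns projected value iteration only. We do not know whether it has an analogue for TD itself when every state of an ergodic chain may be sampled.
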